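\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,enumerate}

\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{A sparse FFT on the sphere and the sampling cost of caustics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a sparse fast Fourier transform on the two-dimensional sphere. It is given point access to a function, a bound on the $L_2$ norm of this function, and an arbitrary candidate set of spherical harmonics of degree at most $N$. With high probability it returns an $s$-term expansion whose error is at most a constant multiple of the best possible one, up to a prescribed tolerance. The active degrees need not be separated. Up to logarithmic factors, the method takes $s\min(s,N^{1/3})$ nonadaptive samples and at most $s^3$ operations, where the evaluation of one spherical harmonic at one point counts as one operation. The cost is thus bounded by a polynomial in $s$ and $\log N$.

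\medskip
For the full candidate set and $s\le N^{4/3}$, we prove that this number of samples is optimal up to logarithmic factors, even among adaptive methods. In particular, stable recovery requires order $s^2$ samples once $N\ge s^3$, whereas nearly linearly many suffice on the torus. The reason is that harmonics with neighboring degrees can focus on a caustic circle.
\end{abstract}

\section{Introduction}

Computing the expansion of a function in an orthonormal system from its point values is a basic task of numerical harmonic analysis. A fast transform solves it in time nearly proportional to the number of basis functions. If only $s$ of the coefficients matter, one would like the cost to be governed by $s$, even when their positions within a large candidate set $\Gamma$ are unknown.

For trigonometric polynomials this is possible. K\"ammerer, Krahmer and Volkmer~\cite{KKV} identify an $s$-sparse polynomial on $\T^d$ from $\mathcal{O}(s\log|\Gamma|)$ samples along random rank-1 lattices. Apart from a bound on its diameter, nothing is assumed about $\Gamma$, and the active frequencies may form clusters. On grids of fixed dimension, near-best $s$-term approximations can be computed with a number of samples and operations that is linear in $s$ up to logarithmic factors~\cite{HIKP,Kap}.

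We ask what remains of this picture for the other classical fast Fourier transform, the one on the sphere. We describe a point of $\Sph$ by its height $t\in[-1,1]$ and its longitude $2\pi x$, $x\in\T=\R/\mathbb{Z}$. The norm $\|\cdot\|$ is the $L_2$ norm for the probability measure $\frac12\dd t\dd x$. The spherical harmonics
\[
Y_k(t,x)=v_{l,m}(t)\,\e^{2\pi\ii mx},\qquad k=(l,m),\quad |m|\le l,
\]
form an orthonormal basis, where $v_{l,m}$ is the real associated Legendre function of degree $l$ and order $m$ with $\int_0^1v_{l,m}^2\dd t=1$. We put $\hat f_k:=\langle f,Y_k\rangle$ and $\Gamma_N:=\{(l,m)\colon|m|\le l\le N\}$. For $\Gamma\subset\Gamma_N$, we denote by $\sigma_s(f;\Gamma)$ the distance of $f$ to the linear combinations of at most $s$ functions $Y_k$, $k\in\Gamma$.

The full transform on $\Gamma_N$ takes $\mathcal{O}(N^2\log^2N)$ operations~\cite{DH}. Compressive sensing reduces the number of samples. Up to logarithmic factors, $\ell_1$ minimization succeeds with $sN^{1/2}$ samples by a result of Rauhut and Ward~\cite{RW}, and with $sN^{1/3}$ samples by a result of Burq, Dyatlov, Ward and Zworski~\cite{BDWZ}. In both cases the number of samples and the runtime contain a power of $N$.

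The sublinear time methods of~\cite{CIV} require a bounded product basis, which the spherical harmonics are not, and their runtime is at least linear in the univariate bandwidth. Gilbert, Gu, R\'e, Rudra and Wootters~\cite{GGRRW} achieve a runtime polynomial in $s$ and $\log N$ for one fixed family of Jacobi polynomials and well separated degrees. This covers the zonal harmonics. We know of no earlier stable method of such complexity for general expansions on the sphere. Table~\ref{tab:overview} gives an overview.

\begin{table}[tb]
\centering\small
\begin{tabular}{lllp{5.2cm}}
\toprule
method & samples & operations & comments\\
\midrule
\cite{DH} & $N^2$ & $N^2$ & full transform\\
\cite{RW} & $sN^{1/2}$ & $\mathrm{poly}(N)$ & one sampling set for all signals\\
\cite{BDWZ} & $sN^{1/3}$ & $\mathrm{poly}(N)$ & one sampling set for all signals\\
\cite{GGRRW} & $\mathrm{poly}(s)$ & $\mathrm{poly}(s)$ & univariate, separated degrees\\
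Theorem~\ref{thm:sterm} & $s\min(s,N^{1/3})$ & $s^2\min(s,N^{1/3})$ & each fixed signal w.h.p.\\
Theorem~\ref{thm:lower} & $\gtrsim s\min(s,N^{1/3})$ & & lower bound for $s\le N^{4/3}$\\
\bottomrule
\end{tabular}
\caption{Transforms for spherical harmonics of degree at most $N$, without logarithmic factors.}\label{tab:overview}
\end{table}

We work in exact real arithmetic. An arithmetic operation, a comparison, a rounding, an elementary function, a uniform random number, and the evaluation of $f$ or of one $Y_k$ at one point each count as one operation. For numerical evaluation of $Y_k$ at a cost independent of $k$, see~\cite{Bre}. The symbol $\lesssim$ hides absolute constants, and $\Ot$ also hides fixed powers of the logarithms of the parameters. Our first result approximates all coefficients simultaneously.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $N,n\in\N$ and $\delta\in(0,1)$. There is a random sampling set of
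\[
\Ot\big(n\min(n,N^{1/3})\big)
\]
nodes, whose distribution depends only on $N$, $n$ and $\delta$, and an algorithm that always stops after $\Ot(n^2)$ operations, with the following property. For each fixed $f\in L_2(\Sph)$ with $\|f\|\le1$, with probability at least $1-\delta$, the algorithm returns a vector $(\check f_k)_{k\in\Gamma_N}$ with $\Ot(n)$ non-zero entries such that
\[
|\hat f_k-\check f_k|\le n^{-1/2}\qquad\text{for all }k\in\Gamma_N.
\]
\end{theorem}

In particular, the support of a function in the span of $\{Y_k\colon k\in\Gamma_N\}$ with norm at most one is identified as soon as all its non-zero coefficients exceed $2n^{-1/2}$ in modulus. Repeated application to the residual gives a sparse FFT.

\begin{theorem}[Near-best $s$-term approximation]\label{thm:sterm}
Let $N,s\in\N$ and $\delta,\eta\in(0,1)$, and let $\Gamma\subset\Gamma_N$ be any candidate set, given by a membership test of unit cost. There is an algorithm using
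\[
\Ot\big(s\min(s,N^{1/3})\big)\text{ nonadaptive samples and }\ \Ot\big(s^2\min(s,N^{1/3})\big)\text{ operations}
\]
with the following property. For each fixed $f\in L_2(\Sph)$ with $\|f\|\le1$, with probability at least $1-\delta$, it returns a combination $p$ of at most $s$ functions $Y_k$, $k\in\Gamma$, with
\[
\|f-p\|\le\max\{20\,\sigma_s(f;\Gamma),\,\eta\}.
\]
\end{theorem}

The function $f$ need not be bandlimited. For large $N$ the number of samples is quadratic in $s$, and this cannot be avoided.

\begin{theorem}[Lower bound]\label{thm:lower}
For each $\gamma>0$ there is $c_\gamma>0$ such that the following holds for all $1\le s\le N^{4/3}$ and $\kappa\ge1$. Suppose that a randomized, possibly adaptive algorithm takes at most $K$ samples, and that for each smooth $f$ with $\|f\|\le1$ it returns, with probability at least $2/3$, a function $p$ with
\[
\|f-p\|\le\kappa\,\sigma_s(f;\Gamma_N)+\tfrac14 .
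\]
Then $K\ge c_\gamma\,\kappa^{-\gamma}\,s\min(s,N^{1/3})$.
\end{theorem}

Thus, for $\Gamma=\Gamma_N$ and $s\le N^{4/3}$, the sample complexity of stable sparse recovery on the sphere is $s\min(s,N^{1/3})$ up to logarithmic factors. For $N=s^3$ we have $\log|\Gamma_N|\lesssim\log(2s)$, and yet order $s^2$ samples are needed. So the bound $s\log|\Gamma|$ of~\cite{KKV} has no stable counterpart on the sphere. The obstacle is clustering: about $s$ harmonics of one order $m\approx s^3$ and consecutive degrees can concentrate in a band of width $s^{-2}$ at an unknown height.

By \eqref{eq:threshold} below, the lower bound also applies to the task in Theorem~\ref{thm:main} with $\delta\le1/3$. Up to logarithmic factors, that theorem has optimal sample complexity for $n\le N^{4/3}$ and optimal runtime for $n\le N^{1/3}$. We do not know whether the runtime in Theorem~\ref{thm:sterm} can be lowered to $\Ot(s^2)$.

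As in~\cite{KKV}, the indices are identified one component at a time, and the first component is found through aliasing on lattices. The tree search goes back to Goldreich and Levin~\cite{GL} and Mansour~\cite{Man}. Testing a node through the mean modulus of a partial transform, with samples at several resolutions, appears in the work of Cheraghchi and Lyu~\cite{CL} on finite grids. Our estimator for this mean is the multilevel Monte Carlo method, see~\cite{Gil}. Trading spatial against spectral resolution is the principle of butterfly algorithms, see~\cite{Tyg}. The new ingredient is a decomposition of the sphere into bands adapted to the caustics. On each band, the oscillating harmonics are chirps with slowly varying amplitudes, and the band receives samples in proportion to the energy that one such harmonic can have there.

\section{Detecting large coefficients from samples in latitude bands}

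\subsection{Spherical harmonics and their caustics -- background and previous works}

The function $v_{l,m}$ has parity $(-1)^{l+m}$. Hence $\hat f_k=\int_0^1\int_\T f^\pm\,\overline{Y_k}\dd x\dd t$, where $f^\pm(t,x):=\frac12(f(t,x)\pm f(-t,x))$ and the sign is $(-1)^{l+m}$. Both $f^+$ and $f^-$ have norm at most $\|f\|$ in $L_2([0,1]\times\T)$. It is therefore enough to consider a function $g$ of norm at most one in this space and to approximate the numbers
\[
c_k:=\int_0^1g_m(t)\,v_{l,m}(t)\dd t,\qquad g_m(t):=\int_\T g(t,x)\,\e^{-2\pi\ii mx}\dd x,\qquad k\in\Gamma_N .
\]

Fix $k=(l,m)\in\Gamma_N$ with $l\ge1$. We write $v=v_{l,m}$ and
\begin{gather*}
\lambda:=l(l+1),\qquad a=a_k:=\sqrt{1-m^2/\lambda},\qquad q(t):=\lambda(a^2-t^2)=\lambda(1-t^2)-m^2,\\
w(t):=|a^2-t^2|^{-1/2},\qquad\omega(t):=\frac{\sqrt{|q(t)|}}{1-t^2},\qquad
U(t):=\min\Big\{w(t),\Big(\frac{N}{t(1-t^2)}\Big)^{1/3}\Big\}.
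\end{gather*}
A prime denotes $\frac{\mathrm d}{\mathrm dt}$ and a dot denotes $(1-t^2)\frac{\mathrm d}{\mathrm dt}$. The function $v$ is $(1-t^2)^{|m|/2}$ times a polynomial, and the associated Legendre equation reads
\[
\ddot v+q\,v=0 .
\]
So $v$ oscillates with local frequency $\omega$ for $t<a$ and decays for $t>a$. The circle $t=a$ is the \emph{caustic} of $Y_k$. From $\lambda-m^2\ge l$ we get
\begin{equation}\label{eq:alower}
a^2\ge\frac1{N+1},\qquad\sqrt\lambda\,a^2\ge\frac1{\sqrt2}.
\end{equation}
On $[0,a)$ we also use the function
\[
\varepsilon(t):=\frac{t(1-t^2)\,w(t)^3}{\sqrt\lambda}=\frac{t\,w(t)}{\sqrt\lambda}\cdot\frac{1-t^2}{a^2-t^2},
\]
which increases from $0$ to $\infty$.

Estimates of the following kind are known from Liouville--Green asymptotics, see~\cite{Olv,CCM}, and the second term in $U$ is the weight of~\cite{BDWZ}. We give a direct proof of the form that we need.

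\begin{lemma}\label{lem:legendre}
The following bounds hold with absolute constants.
\begin{enumerate}[(a)]
\item $v^2\lesssim U$ on $(0,1)$.
\item $v^2+\dot v^2/q\lesssim U$ at all $t\in[0,a)$ with $\varepsilon(t)\le1$.
\item $|v(t)|\le|v(t')|\exp\big(-\int_{t'}^t\omega(y)\dd y\big)$ for $a\le t'\le t<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The energy $E:=\dot v^2+qv^2$ satisfies $E'=-2\lambda tv^2$ and vanishes at $t=1$. Hence $E(t)=2\lambda\int_t^1y\,v(y)^2\dd y$ is non-negative and non-increasing on $[0,1]$.

We claim that $\int_0^1t^2v^2\dd t\le a^2$. This is clear for $m=0$, where $a=1$. For $m\ne0$, we integrate $(v\dot v)'=(\dot v^2-qv^2)/(1-t^2)$ over $[0,1]$. Since $v\dot v$ vanishes at both ends, $\int_0^1qv^2/(1-t^2)\dd t\ge0$. The inequality $q/(1-t^2)\le q/(1-a^2)$ holds on both sides of $a$. Thus $\int_0^1qv^2\dd t\ge0$, which is the claim. The Cauchy--Schwarz inequality now gives $E(0)\le2\lambda a$.

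\emph{The oscillatory zone.} Define $t_*$ by $\varepsilon(t_*)=1$, and mark values at $t_*$ by a star. On $[0,a)$ let $\psi:=q^{-1/2}=w/\sqrt\lambda$, so that $\dot\psi=\varepsilon$ and $\psi\dot q=-2q\varepsilon$. Put
\[
H:=\psi E=\psi\dot v^2+v^2/\psi\ge2|v\dot v|,\qquad Z:=H-\varepsilon\,v\dot v .
\]
Then
\[
\dot Z=\varepsilon(\dot v^2+qv^2)-2\varepsilon qv^2-\varepsilon(\dot v^2-qv^2)-\dot\varepsilon\,v\dot v=-\dot\varepsilon\,v\dot v .
\]
On $[0,t_*]$ we have $H\le2Z$ and therefore $|Z'|\le\varepsilon'Z$. By Gronwall's inequality,
\[
H\le2\e\,Z(0)=\frac{2\e\,E(0)}{\sqrt\lambda\,a}\le11\sqrt\lambda\qquad\text{on }[0,t_*].
\]
Thus $v^2+\dot v^2/q=\psi H\le11w$ there. Moreover, $\varepsilon\le1$ means $w^3\le\sqrt\lambda/(t(1-t^2))$, and $\sqrt\lambda\le2N$. This proves (b), and (a) for $t\le t_*$.

\emph{The caustic and the shadow.} We show next that
\begin{equation}\label{eq:beyond}
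v(t)^2\le99\min\{w(t),w_*\}\qquad\text{for }t_*\le t<1 .
\end{equation}
For $m=0$ we have $v=\sqrt{2l+1}\,P_l$. Bernstein's inequality $\sqrt{1-t^2}\,P_l(t)^2\le2/(\pi l)$, see \cite[Theorem~7.3.3]{Sze}, gives $v^2\le2w$. Also $v^2\le2l+1\le3w_*$, because $w_*=\sqrt\lambda/t_*$. Assertion (c) is empty in this case.

Let $m\ne0$ and $\rho:=q_*/m^2$. The equation $\varepsilon(t_*)=1$ says $t_*(q_*+m^2)=q_*^{3/2}$. It implies $\rho^{3/2}\le1+\rho$, so $\rho\le3$. Since $-(\ln(q+m^2))'=2t/(1-t^2)$, we obtain
\[
\int_{t_*}^a\frac{\mathrm dt}{1-t^2}\le\frac{\ln(1+\rho)}{2t_*}\le\frac{\rho}{2t_*}=\frac{1+\rho}2\,\psi_*\le2\psi_* .
\]
We have $|v_*|\le\psi_*\sqrt{E_*}$, and $|\dot v|\le\sqrt{E_*}$ on $[t_*,a]$. Hence $|v|\le3\psi_*\sqrt{E_*}$ on this interval, which gives $v^2\le9\psi_*H_*\le99w_*$ and $|v\dot v|\le3H_*\le33\sqrt\lambda$. As $w\ge w_*$ there, \eqref{eq:beyond} holds on $[t_*,a]$.

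On $[a,1)$ the function $v\dot v$ is non-decreasing and tends to zero. So it is non-positive, and both $v^2$ and $|v\dot v|$ are non-increasing. From $E\ge0$ we get $|\dot v|\ge\sqrt{|q|}\,|v|$, and thus
\[
\sqrt{|q|}\,v^2\le-v\dot v\le33\sqrt\lambda .
\]
The first inequality gives (c). Together they give $v^2\le33w$, which completes \eqref{eq:beyond}.

It remains to derive the second bound in (a) for $t\ge t_*$. By \eqref{eq:alower} we have $\varepsilon(a/4)<1$, so $t_*>a/4$. If $t\le2a$, then $w_*^3=\sqrt\lambda/(t_*(1-t_*^2))\le8\sqrt\lambda/(t(1-t^2))$. If $t>2a$, then $w(t)^3\le2t^{-3}\le1/(2a^2t)\le\sqrt\lambda/t$.
\end{proof}

For $k=(0,0)$ we put $a:=1$. Then $v=1$, and part (a) holds as well.

A \emph{band} is a dyadic interval $J=[(u-1)h,uh]\subset[0,1]$, where $1/h$ is a power of two and $u\in\N$. The letters $h$ and $u$ always refer to the band under consideration. Its \emph{weight} is
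\[
W(J):=\min\Big\{u^{-1/2},\ h\,\sup_{t\in J}\Big(\frac N{t(1-t^2)}\Big)^{1/3}\Big\}.
\]
Let $\cW(a)$ be the set of maximal bands with $\dist(a,J)\ge h$. They have disjoint interiors and cover $[0,1]\setminus\{a\}$. By maximality they satisfy
\begin{equation}\label{eq:whitney}
h\le\dist(a,J)<3h ,
\end{equation}
so at most four of them have the same length. Condition \eqref{eq:whitney} implies $h\le|a-t|\le4h$ and $uh/2\le a+t\le6uh$ for $t\in J$. Consequently,
\begin{equation}\label{eq:size}
\tfrac12uh^2\le|a^2-t^2|\le24\,uh^2\qquad\text{and}\qquad h\,U(t)\le\sqrt2\,W(J)\qquad\text{for }t\in J .
\end{equation}

We fix the parameters
\begin{equation}\label{eq:parameters}
L:=\lceil C_0\log(2nN/\delta)\rceil,\qquad\tau:=\frac1{C_1L\sqrt n}.
\end{equation}
The absolute constant $C_1\ge1$ is chosen at the end of the proof. Then $C_0$ is taken so large that $N\e^{-L/10}\le\tau$. The constants in our error estimates depend on neither of them. We take samples only in the bands of
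\[
\cJ:=\{J\colon h\ge2^{-L},\ W(J)\ge\tau^2\},
\]
and we write $c_{k,J}:=\int_Jg_m\,v_{l,m}\dd t$ for the contribution of a band to $c_k$.

\begin{lemma}\label{lem:bands}
For each $k\in\Gamma_N$,
\begin{equation}\label{eq:truncation}
\Big|c_k-\sum_{J\in\cW(a_k)\cap\cJ}c_{k,J}\Big|\lesssim L\tau .
\end{equation}
Moreover,
\begin{equation}\label{eq:weights}
\sum_{J\in\cJ}W(J)\lesssim L\min(\tau^{-2},N^{1/3})\qquad\text{and}\qquad\sum_{J\in\cJ}W(J)^2\lesssim L^2 .
\end{equation}
\end{lemma}

\begin{proof}
The bands of $\cW(a)$ with $h<2^{-L}$ lie within distance $2^{1-L}$ of $a$. Since $v^2\lesssim(a\,|a-t|)^{-1/2}$, the integral of $v^2$ over their union is $\lesssim(2^{-L}/a)^{1/2}$. By the Cauchy--Schwarz inequality and \eqref{eq:alower}, they contribute $\lesssim2^{-L/4}N^{1/8}\le\tau$ to $c_k$. There are at most $4L$ other bands in $\cW(a)$. Each satisfies $|c_{k,J}|\lesssim\sqrt{W(J)}$ by Lemma~\ref{lem:legendre}(a) and \eqref{eq:size}. This proves \eqref{eq:truncation}.

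Now fix one of the $L+1$ possible lengths $h$. A band in $\cJ$ has $u\le\tau^{-4}$. So the weights at this length have sum at most $2\tau^{-2}$, and their squares have sum at most $1+\ln\tau^{-4}\lesssim L$. On each band that contains neither $0$ nor $1$, the function $t(1-t^2)$ varies by a factor of at most $8$. Hence the sum of the weights is also at most $2+2N^{1/3}\int_0^1(t(1-t^2))^{-1/3}\dd t\lesssim N^{1/3}$.
\end{proof}

Suppose that $l\ge1$ and that \eqref{eq:whitney} holds. Let $b<1$ be the endpoint of $J$ nearest to $a$. We call
\[
\nu:=h\,\omega(b)
\]
the \emph{wave number} of $k$ in $J$. Conversely, fix a band $J$, an endpoint $b<1$ of it, an order $m$ and an integer $r\ge0$. Let $D(J,b,m,r)$ be the set of all $k=(l,m)\in\Gamma_N$ with $l\ge1$ for which \eqref{eq:whitney} holds, $b$ is the nearest endpoint, and $\lfloor\nu\rfloor=r$. Finally, on $[0,a)$ the local frequency $\omega$ has the elementary antiderivative
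\begin{equation}\label{eq:phase}
S(t):=\sqrt\lambda\,\arcsin\frac ta-m\arctan\frac{mt}{\sqrt{q(t)}} .
\end{equation}

\begin{lemma}\label{lem:local}
In (a) and (b), let $l\ge1$ and $J\in\cW(a)$.
\begin{enumerate}[(a)]
\item If $b>a$ and $\nu\ge L$, then $|c_{k,J}|\lesssim\tau$.
\item If $b<a$ and $\nu\ge1$, then $\nu\le2N$ and $q(b-h)\le2q(b)$. Furthermore, on $J$ we have
\[
v=A\,\e^{\ii S}+\overline A\,\e^{-\ii S}\qquad\text{with}\qquad\sqrt h\,\big(|A|+h|A'|\big)\lesssim\sqrt{W(J)} .
\]
\item The degrees in any set $D(J,b,m,r)$ are consecutive, and there are at most $6/W(J)$ of them. The smallest and the largest one can be found with $\mathcal{O}(L)$ operations.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $t':=(a+b)/2$, so that $h/2\le b-t'\le3h/2$. For $y\in[t',b]$ we have $|q(y)|\ge|q(b)|/4$. Since $1-b\ge h$, we also have $1-y^2\le\frac52(1-b^2)$. Hence $\int_{t'}^b\omega\dd y\ge\nu/10$. Moreover, $v(t')^2\lesssim w(t')\le2w(b)\lesssim1/h$. Lemma~\ref{lem:legendre}(c) gives $|c_{k,J}|\le\sqrt h\,|v(b)|\lesssim\e^{-L/10}\le\tau$.

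(b) From $h\le1-b^2$ we get $\nu\le\sqrt{q(b)}\le2N$. Also $q(b-h)/q(b)\le(a-b+h)/(a-b)\le2$. Next,
\[
\varepsilon(b)=\frac{bh}{\nu\,(a-b)(a+b)}\le1 ,
\]
so Lemma~\ref{lem:legendre}(b) applies on all of $J$. Put $A:=\frac12(v-\ii\dot v/\sqrt q)\,\e^{-\ii S}$. This gives the stated representation, and the differential equation yields
\[
A'=\frac\ii2\,\frac{\dot v}{\sqrt q}\,\frac{q'}{2q}\,\e^{-\ii S},\qquad\Big|\frac{q'}{2q}\Big|=\frac t{a^2-t^2}\le\frac1h .
\]
Thus $|A|+h|A'|\le(v^2+\dot v^2/q)^{1/2}$, and \eqref{eq:size} concludes the proof of (b).

(c) For fixed $m$, the number $a_k$ is monotone in $l$. So is $\nu$, as long as $a_k$ stays on one side of $J$. Hence the degrees are consecutive, and their range can be found by bisection. Take two of them, $l_1<l_2$. Then $q_1(b)$ and $q_2(b)$ have the same sign and differ by $(\lambda_2-\lambda_1)(1-b^2)$. The square roots of their moduli differ by less than $(1-b^2)/h$. Using \eqref{eq:size}, we obtain
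\[
\lambda_2-\lambda_1\le\frac{\sqrt{|q_1(b)|}+\sqrt{|q_2(b)|}}h\le\big(\sqrt{\lambda_1}+\sqrt{\lambda_2}\big)\sqrt{24u}.
\]
Therefore $l_2-l_1\le\sqrt{\lambda_2}-\sqrt{\lambda_1}\le5\sqrt u$. Finally, $1+5\sqrt u\le6/W(J)$.
\end{proof}

The representation in (b) is exact, so no asymptotic error term will enter the analysis.

\subsection{New approach and reconstruction guarantee}

We treat each band $J\in\cJ$ separately. We equip $J\times\T$ with the uniform probability measure and put
\[
G:=\sqrt h\,g,\qquad G_m:=\sqrt h\,g_m,\qquad e_J:=\E|G|^2=\int_J\int_\T|g|^2\dd x\dd t,\qquad\vartheta_J:=\frac\tau{\sqrt{W(J)}}\le1 .
\]
Then $e_J\le1$, $\sum_{J\in\cJ}e_J\le L+1$ and $c_{k,J}=\E_t[G_m\sqrt h\,v]$. In each band we search first for orders and then for wave numbers. Both searches test nested expectations, for which we use the following standard multilevel estimator.

\begin{lemma}\label{lem:mlmc}
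Let $X,Y$ be random elements, let $\E|F(X,Y)|^2\le1$, and put $T:=\E\big|\E[F\mid X]\big|$. For $\vartheta\in(0,1]$ and odd $R$, there is an estimate $\tilde T$ with $\mathbb{P}(|\tilde T-T|>\vartheta)\le\e^{-R/8}$. It uses $\mathcal{O}(R\,\vartheta^{-2}\log^2(2/\vartheta))$ operations and values of $F$, at random nodes whose distribution does not depend on $F$.
\end{lemma}

\begin{proof}
Draw $X$, and then $Y_1,Y_2,\dots$ independently given $X$. Let $Z_j:=|2^{-j}\sum_{i\le2^j}F(X,Y_i)|$ and $Z_{-1}:=0$. The triangle inequality and the formula for the conditional variance of a mean give
\[
|\E Z_j-T|\le2^{-j/2},\qquad\E(Z_j-Z_{j-1})^2\le2^{-j}.
\]
Let $j_*:=\lceil\log_2(8/\vartheta^2)\rceil$. For $j=0,\dots,j_*$, average $(j_*+1)2^{j_*-j}$ independent copies of $Z_j-Z_{j-1}$, and add these averages. This takes $(j_*+1)^22^{j_*}$ values of $F$. The result has mean $\E Z_{j_*}$ and variance at most $2^{-j_*}$. Its mean square error is at most $\vartheta^2/4$, so it deviates from $T$ by more than $\vartheta$ with probability at most $1/4$. Take the median of $R$ independent repetitions and apply Hoeffding's inequality.
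\end{proof}

\paragraph{The tree of orders.}
Let $j_1:=\lceil\log_2(2N+1)\rceil$. The nodes at level $j=0,\dots,j_1$ are the residue classes modulo $2^j$, ordered by inclusion. A leaf contains at most one order $m$ with $|m|\le N$. To the class of $r$ we attach the number
\[
T(r+2^j\mathbb{Z}):=\E_{t,x}\Big|2^{-j}\sum_{z=0}^{2^j-1}G(t,x+z2^{-j})\,\e^{-2\pi\ii rz2^{-j}}\Big| .
\]
The inner mean is a shifted lattice rule. By the aliasing formula it equals $\sum_{m\equiv r}G_m(t)\,\e^{2\pi\ii mx}$. The mean modulus of a function lies between the modulus of each of its Fourier coefficients and its $L_2$ norm. Therefore
\begin{equation}\label{eq:orders}
T(m+2^j\mathbb{Z})\ge\E_t|G_m|\qquad\text{and}\qquad\sum_{r=0}^{2^j-1}T(r+2^j\mathbb{Z})^2\le e_J .
\end{equation}

\paragraph{The trees of wave numbers.}
Let $J=[b-h,b]$ with $b<1$, and fix an order $m$ and a sign $\pm$. For real $\nu>0$ put
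\[
\lambda_\nu:=\frac{m^2}{1-b^2}+\frac{\nu^2(1-b^2)}{h^2},
\]
and define $q_\nu$, $\omega_\nu$ and $S_\nu$ as before, with $\lambda_\nu$ in place of $\lambda$. Then $q_\nu>0$ on $J$ and $h\,\omega_\nu(b)=\nu$. The set of admissible wave numbers is
\[
\Xi:=\{\nu\in[1,2N]\colon q_\nu(b-h)\le2q_\nu(b)\}.
\]
Its defining inequality is linear in $\nu^2$. So $\Xi$ is an explicit closed interval, possibly empty.

The nodes of the tree are those intervals $I=[r2^j,(r+1)2^j)$, $j=j_1,\dots,0$, that meet $\Xi$, again ordered by inclusion. Each has the representative $\nu_I:=\min(I\cap\Xi)$. For a node of length $2^j$, we divide $J$ into $2^j$ cells of length $\Delta:=h2^{-j}$ and draw one cell $Q=[\alpha,\alpha+\Delta]$ uniformly. With probability $1/2$ we put $\beta:=\alpha+\Delta$, and otherwise we draw $\beta$ uniformly from $Q$. We define
\[
T(I):=\E_{Q,\beta}|\Phi_{I,Q}(\beta)|,\qquad
\Phi_{I,Q}(\beta):=\frac1\Delta\int_\alpha^\beta\int_\T G(t,x)\,\e^{-2\pi\ii mx}\,\e^{\pm\ii S_{\nu_I}(t)}\dd x\dd t .
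\]
Lemma~\ref{lem:mlmc} applies with $X=(Q,\beta)$ and $Y$ uniform in $Q\times\T$. The counterpart of \eqref{eq:orders} reads as follows.

\begin{lemma}\label{lem:chirps}
Fix $J$, $m$ and the sign.
\begin{enumerate}[(a)]
\item If $\nu\in I\cap\Xi$ and $|A|+h|A'|\le1$ on $J$, then $\big|\E_t[G_m\,A\,\e^{\pm\ii S_\nu}]\big|\le4\,T(I)$.
\item The nodes of each level satisfy $\sum_IT(I)^2\lesssim L\,\E_t|G_m|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\nu>\nu'$ in $\Xi$ we have
\[
\omega_\nu-\omega_{\nu'}=\frac{\lambda_\nu-\lambda_{\nu'}}{\sqrt{q_\nu}+\sqrt{q_{\nu'}}}.
\]
At $t=b$ this equals $(\nu-\nu')/h$. The denominator decreases on $J$, by a factor of at most $\sqrt2$. So the difference is monotone on $J$, and
\begin{equation}\label{eq:transversal}
\frac{\nu-\nu'}{\sqrt2\,h}\le\omega_\nu-\omega_{\nu'}\le\frac{\nu-\nu'}h .
\end{equation}

(a) By \eqref{eq:transversal}, the function $B:=A\,\e^{\pm\ii(S_\nu-S_{\nu_I})}$ satisfies $|B|\le1$ and $|B'|\le1/h+1/\Delta\le2/\Delta$. Integration by parts gives
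\[
\Big|\frac1\Delta\int_QG_m\,A\,\e^{\pm\ii S_\nu}\dd t\Big|=\Big|\int_Q\Phi_{I,Q}'\,B\dd t\Big|\le|\Phi_{I,Q}(\alpha+\Delta)|+\frac2\Delta\int_Q|\Phi_{I,Q}|\dd t\le4\,\E_\beta|\Phi_{I,Q}(\beta)| .
\]
Now average over $Q$.

(b) Fix $Q$ and $\beta$, and consider the Gram matrix of the functions $1_{[\alpha,\beta]}\,\e^{\mp\ii S_{\nu_I}}$ in $L_2(Q,\mathrm dt/\Delta)$. Its entries have modulus at most one. Van der Corput's lemma \cite[Chapter~VIII, Proposition~2]{Ste} states that $|\int\e^{\ii\varphi}|\le3/\mu$ on any interval where $\varphi'$ is monotone and $|\varphi'|\ge\mu$. If two nodes are $r\ge2$ positions apart, their representatives differ by at least $(r-1)2^j$. By \eqref{eq:transversal}, the corresponding entry has modulus at most $3\sqrt2/(r-1)$.

There are at most $2^{j_1}$ nodes, so all absolute row sums are $\lesssim L$. The same bound then holds for the norm of the matrix. Consequently,
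\[
\sum_I|\Phi_{I,Q}(\beta)|^2\lesssim\frac L\Delta\int_Q|G_m|^2\dd t .
\]
Average over $Q$ and $\beta$ and use Jensen's inequality.
\end{proof}

To \emph{search} one of these trees, we start at its root. At each visited node we estimate $T$ by Lemma~\ref{lem:mlmc} with accuracy $\vartheta_J$. We \emph{accept} the node if the estimate is at least $2\vartheta_J$, and in this case we visit its children. The sampling nodes depend only on $J$, on the type of tree and on the level. They are drawn in advance and shared by all tests on this level, for all $m$ and both signs. Algorithm~\ref{alg:main} collects the steps.

\begin{algorithm}[tb]
\caption{Detecting and computing the large coefficients.}\label{alg:main}
\noindent Input: $N$, $n$, $\delta$, and point access to $g$ with norm at most one in $L_2([0,1]\times\T)$.
\begin{description}
\item[Step 1] (Orders.) For each $J\in\cJ$, search the tree of orders. Let $\mathcal{M}_J$ be the set of orders $|m|\le N$ in accepted leaves.
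\item[Step 2] (Degrees.) Set $\tilde\Gamma:=\{(0,0)\}$. For each $J=[b_-,b_+]\in\cJ$ and $m\in\mathcal{M}_J$, add to $\tilde\Gamma$
\begin{enumerate}[(i)]
\item the sets $D(J,b_-,m,r)$ for $0\le r<L$;
\item if $b_+<1$, the set $D(J,b_+,m,0)$;
\item if $b_+<1$, the sets $D(J,b_+,m,r)$ for all leaves $[r,r+1)$ that are accepted when the trees of wave numbers are searched for both signs.
\end{enumerate}
\item[Step 3] (Coefficients.) For each $J\in\cJ$,  take $\lceil\vartheta_J^{-2}\rceil$ independent uniform nodes in $J\times\T$. For each $k\in\tilde\Gamma$, average $h\,g\,\overline{Y_k}$ over these nodes and sum over $J\in\cW(a_k)\cap\cJ$. Repeat this $R$ times, and form $\check c_k$ from the medians of the real and imaginary parts.
\end{description}
\noindent Output: $(\check c_k)_{k\in\tilde\Gamma}$, with $\check c_k:=0$ for $k\notin\tilde\Gamma$.
\end{algorithm}

All trees together have $\mathcal{O}(2^LN^2)$ nodes, and these are fixed in advance. We choose an odd $R=\mathcal{O}(L)$ large enough. By the union bound, the following event then has probability at least $1-\delta/4$:
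\begin{equation}\label{eq:good}
\text{at every node of every tree, the estimate is within $\vartheta_J$ of $T$.}
\end{equation}
On this event, each accepted node has $T\ge\vartheta_J$, and each visited node with $T\ge3\vartheta_J$ is accepted.

\begin{lemma}[Number of false positives]\label{lem:positives}
On the event \eqref{eq:good}, the algorithm visits $\lesssim L^2\vartheta_J^{-2}$ tree nodes for the band $J$, and $|\tilde\Gamma|\lesssim L^2\tau^{-2}$, even if repetitions are counted.
\end{lemma}

\begin{proof}
By \eqref{eq:orders}, at most $e_J\vartheta_J^{-2}$ nodes are accepted on each level of the tree of orders. In particular, $|\mathcal{M}_J|\le e_J\vartheta_J^{-2}$. Now sum Lemma~\ref{lem:chirps}(b) over $m$ and both signs, using $\sum_m\E_t|G_m|^2=e_J$. It follows that all trees of wave numbers together have $\lesssim Le_J\vartheta_J^{-2}$ accepted nodes on each level. Every visited node is a root or one of the at most two children of an accepted node. This gives the first bound.

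Step~2 uses $\lesssim Le_J\vartheta_J^{-2}$ sets $D$ for the band $J$. By Lemma~\ref{lem:local}(c), they contain
\[
\lesssim\frac{L\,e_J}{\vartheta_J^2\,W(J)}=\frac{L\,e_J}{\tau^2}
\]
indices. Summation over $J$ finishes the proof.
\end{proof}

\begin{lemma}[Size of false negatives]\label{lem:negatives}
On the event \eqref{eq:good}, each $k\in\Gamma_N\setminus\tilde\Gamma$ satisfies $|c_k|\lesssim L\tau$.
\end{lemma}

\begin{proof}
The set $\cW(a_k)\cap\cJ$ has at most $4L$ elements. In view of \eqref{eq:truncation}, it suffices to prove the following for a sufficiently large absolute constant $C$: if $l\ge1$, $J\in\cW(a_k)\cap\cJ$ and $|c_{k,J}|>C\tau$, then $k\in\tilde\Gamma$.

Since $\sqrt h\,|v|\lesssim\sqrt{W(J)}$ on $J$, the assumption gives $\E_t|G_m|\ge3\vartheta_J$. By \eqref{eq:orders}, all residue classes containing $m$ are accepted, so $m\in\mathcal{M}_J$.

If $b>a$, then $\nu<L$ by Lemma~\ref{lem:local}(a), and $k$ is added in Step~2(i). If $b<a$ and $\nu<1$, then $k$ is added in Step~2(ii).

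In the remaining case Lemma~\ref{lem:local}(b) applies. We have $\nu\in\Xi$ and $\lambda_\nu=\lambda$, and
\[
c_{k,J}=\E_t\big[G_m\sqrt h\,A\,\e^{\ii S_\nu}\big]+\E_t\big[G_m\sqrt h\,\overline A\,\e^{-\ii S_\nu}\big].
\]
One of the two terms exceeds $C\tau/2$ in modulus. For the corresponding sign, Lemma~\ref{lem:chirps}(a) shows that $T(I)\gtrsim C\tau/\sqrt{W(J)}=C\vartheta_J$ for every node $I$ containing $\nu$. Hence all these nodes are accepted, and $k$ is added in Step~2(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Algorithm~\ref{alg:main} to $g=f^+$ and to $g=f^-$. We take $\check f_k$ from the run with sign $(-1)^{l+m}$.

Consider one run. In Step~3, the value of $h\,g\,\overline{Y_k}$ at a uniform node in $J\times\T$ has mean $c_{k,J}$ and second moment $\lesssim W(J)$. The average over the band thus has variance $\lesssim W(J)\vartheta_J^2=\tau^2$, and the sum over the bands has variance $\lesssim L\tau^2$. We apply the inequalities of Chebyshev and Hoeffding as in Lemma~\ref{lem:mlmc}, and take a union bound over $\Gamma_N$. Together with \eqref{eq:truncation}, this gives $|\check c_k-c_k|\lesssim L\tau$ for all $k\in\tilde\Gamma$, with probability at least $1-\delta/4$.

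On the event \eqref{eq:good}, Lemma~\ref{lem:negatives} gives the same bound for $k\notin\tilde\Gamma$. Since $L\tau=n^{-1/2}/C_1$, a sufficiently large $C_1$ yields the asserted accuracy. Both runs succeed with probability at least $1-\delta$.

The band $J$ receives $\Ot(\vartheta_J^{-2})=\Ot(nW(J))$ samples, none of which depends on $f$. By \eqref{eq:weights}, their total number is $\Ot(n\min(n,N^{1/3}))$.

Finally, we count operations. The set $\cJ$ can be listed with $\mathcal{O}(L\tau^{-4})=\Ot(n^2)$ operations. One test in the band $J$ costs $\Ot(\vartheta_J^{-2})$ operations. By Lemma~\ref{lem:positives} and \eqref{eq:weights}, all searches together cost
\[
\Ot\Big(\sum_{J\in\cJ}\vartheta_J^{-4}\Big)=\Ot\Big(n^2\sum_{J\in\cJ}W(J)^2\Big)=\Ot(n^2).
\]
Step~3 spends $\Ot(n)$ operations on each of the $\Ot(n)$ elements of $\tilde\Gamma$. If one of the bounds in Lemma~\ref{lem:positives} is exceeded, we stop and return zero. The operation count then holds for every input.
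\end{proof}

\begin{remark}
Steps 1 and 2 need only the elementary phases \eqref{eq:phase}. Spherical harmonics are evaluated in Step~3 alone.

The guarantee for an index $k$ uses only the bands in $\cW(a_k)$. For a candidate set $\Gamma$ one may therefore replace $\cJ$ by $\cJ_\Gamma:=\cJ\cap\bigcup_{k\in\Gamma}\cW(a_k)$. This lowers the number of samples to $\Ot(n\sum_{J\in\cJ_\Gamma}W(J))$. For zonal harmonics, where all $a_k$ equal one, this is $\Ot(n)$. In contrast to the situation in~\cite{KKV}, the cost on the sphere depends on the structure of $\Gamma$, namely on the positions of its caustics.
\end{remark}

\section{A sparse FFT for compressible functions}

\subsection{Iterative refinement}

We halve the error in each round, as is common for sparse FFTs, see e.g.~\cite{Kap}. The basic step is hard thresholding.

\begin{lemma}\label{lem:threshold}
Suppose that $|z_k-\hat f_k|\le\theta$ for all $k\in\Gamma$. Let $p=\sum_{k\in I'}z_kY_k$, where $I'\subset\Gamma$ consists of the indices of the $\min(s,|\Gamma|)$ largest $|z_k|$. Then
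\begin{equation}\label{eq:threshold}
\|f-p\|\le\sigma_s(f;\Gamma)+3\sqrt s\,\theta .
\end{equation}
\end{lemma}

\begin{proof}
Write $\sigma:=\sigma_s(f;\Gamma)$, and let $I\subset\Gamma$ with $|I|=|I'|$ be an optimal support. Let $\alpha$ and $\beta$ be the $\ell_2$ norms of $\hat f$ on $I\setminus I'$ and on $I'\setminus I$, respectively. These sets have equal size, so the choice of $I'$ gives $\alpha\le\beta+2\sqrt s\,\theta$. Also $\beta\le\sigma$. Hence
\[
\Big\|f-\sum_{k\in I'}\hat f_kY_k\Big\|^2=\sigma^2+\alpha^2-\beta^2\le(\sigma+2\sqrt s\,\theta)^2 .
\]
Replacing $\hat f_k$ by $z_k$ on $I'$ adds at most $\sqrt s\,\theta$ to the error.
\end{proof}

Algorithm~\ref{alg:sterm} does not know $\sigma_s(f;\Gamma)$. Its last step limits the damage done by rounds that are carried out after this error level has been reached.

\begin{algorithm}[tb]
\caption{Near-best $s$-term approximation on the sphere.}\label{alg:sterm}
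\noindent Input: $\Gamma\subset\Gamma_N$, $s$, $\delta$, $\eta$, and point access to $f$ with $\|f\|\le1$.\\[0.4em]
Set $p_0:=0$ and $j_2:=\lceil\log_2(1/\eta)\rceil$. For $j=0,\dots,j_2-1$:
\begin{enumerate}
\item Apply Theorem~\ref{thm:main} to $2^j(f-p_j)$, with $n=144s$, failure probability $\delta/j_2$ and a fresh sampling set. Multiply the result by $2^{-j}$ and add the coefficients of $p_j$ to obtain a vector $z$.
\item Form $p$ from $z$ as in Lemma~\ref{lem:threshold}.
\item Set $p_{j+1}:=p$ if $\|p-p_j\|\le2^{1-j}$, and $p_{j+1}:=p_j$ otherwise.
\end{enumerate}
\noindent Output: $p_{j_2}$.
\end{algorithm}

\subsection{Error bound, sample complexity and computational complexity}

\begin{proof}[Proof of Theorem~\ref{thm:sterm}]
Put $\sigma:=\sigma_s(f;\Gamma)$. The sampling set of round $j$ is independent of $p_j$. So with probability at least $1-\delta$, the conclusion of Theorem~\ref{thm:main} holds in every round with $\|f-p_j\|\le2^{-j}$. We work on this event.

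Suppose that $\|f-p_j\|\le2^{-j}$ and $2^{-j}\ge4\sigma$. Lemma~\ref{lem:threshold} with $\theta=2^{-j}/(12\sqrt s)$ gives
\[
\|f-p\|\le\sigma+\tfrac14\,2^{-j}\le2^{-j-1}.
\]
In particular, $\|p-p_j\|\le2^{1-j}$ and $p_{j+1}=p$.

If $2^{-j}\ge4\sigma$ for all $j<j_2$, induction gives $\|f-p_{j_2}\|\le2^{-j_2}\le\eta$. Otherwise, let $j_0$ be the first index with $2^{-j_0}<4\sigma$. Then $\|f-p_{j_0}\|\le2^{-j_0}$, and therefore
\[
\|f-p_{j_2}\|\le2^{-j_0}+\sum_{j\ge j_0}2^{1-j}=5\cdot2^{-j_0}\le20\,\sigma .
\]

Each of the $j_2$ rounds uses $\Ot(s\min(s,N^{1/3}))$ nodes, and all of them can be drawn in advance. Evaluating $p_j$ costs $\mathcal{O}(s)$ operations per node. The norm $\|p-p_j\|$ is computed from the coefficients, and the remaining work per round is $\Ot(s^2)$.
\end{proof}

\section{A lower bound on the sample complexity}

We construct many functions with disjoint supports that are all close to sparse.

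\begin{lemma}\label{lem:bumps}
For each $r\in\N$ there is $C_r\ge1$ with the following property. Let $A,B,R\in\N$ satisfy $B\ge2R$, $2RA\le B^3$ and $2B^3\le N$. Then there are $A\lfloor B^2/2\rfloor$ smooth functions $f$ on $\Sph$ with pairwise disjoint supports, $\|f\|=1$, and
\[
\sigma_{9R^2AB}(f;\Gamma_N)\le C_r\,R^{-r}.
\]
\end{lemma}

\begin{proof}
Fix $\chi\in C^\infty(\R)$ with compact support in $(0,1)$ and $\int|\chi|^2=1$, and put $M:=B^3$. Let $t_0$ range over the non-negative multiples of $B^{-2}$ with $t_0+B^{-2}\le1/2$, and let $x_0$ range over $0,1/A,\dots,(A-1)/A$. For $x\in[0,1)$ define
\[
f(t,x):=\varphi(t)\,\zeta(x),\qquad\varphi(t):=\sqrt2\,B\,\chi\big(B^2(t-t_0)\big),\qquad\zeta(x):=\sqrt A\,\chi\big(A(x-x_0)\big)\,\e^{2\pi\ii Mx}.
\]
These functions are smooth and have norm one and disjoint supports. In the rest of this proof, implied constants may depend on $r$.

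Parseval's identity for the $r$th derivative gives $\sum_m|m-M|^{2r}|\hat\zeta_m|^2\lesssim A^{2r}$. Discarding the orders with $|m-M|>RA$ therefore causes an error $\lesssim R^{-r}$. At most $3RA$ orders remain, and they lie in $[M/2,3M/2]$.

Fix such an order $m$. The functions $v_{l,m}$, $l\ge m$, form an orthonormal basis of $L_2([-1,1],\mathrm dt/2)$. They are eigenfunctions of
\[
\mathcal{L}_m:=-\frac{\mathrm d}{\mathrm dt}(1-t^2)\frac{\mathrm d}{\mathrm dt}+\frac{m^2}{1-t^2}
\]
with eigenvalues $l(l+1)$. Put $\mu_m:=m^2/(1-t_0^2)$, the value of $\lambda$ whose caustic is at height $t_0$. In the variable $y=B^2(t-t_0)\in[0,1]$ we have
\[
\mathcal{L}_m-\mu_m=B^4\Big[-\frac{\mathrm d}{\mathrm dy}(1-t^2)\frac{\mathrm d}{\mathrm dy}+\frac{m^2}{B^4}\Big(\frac1{1-t^2}-\frac1{1-t_0^2}\Big)\Big],\qquad t=t_0+\frac y{B^2}.
\]
Here $0\le t\le1/2$ and $m^2/B^4\le\frac94B^2$. So the coefficients of the operator in brackets, and their $y$-derivatives of each fixed order, are bounded uniformly in $B$, $m$ and $t_0$. It follows that $(\mathcal{L}_m-\mu_m)^r\varphi$ has norm $\lesssim B^{4r}$. As $\varphi$ has compact support in $(-1,1)$, this means
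\[
\sum_{l\ge m}|l(l+1)-\mu_m|^{2r}\,|\langle\varphi,v_{l,m}\rangle|^2\lesssim B^{8r}.
\]

Discarding the degrees with $|l(l+1)-\mu_m|>RB^4$ thus changes $\varphi$ by $\lesssim R^{-r}$ in norm. Since $\sum_m|\hat\zeta_m|^2=1$, doing this for all remaining orders changes $f$ by $\lesssim R^{-r}$. Consecutive eigenvalues differ by at least $2m\ge B^3$, so at most $2RB+1\le3RB$ degrees remain for each order. They satisfy
\[
l^2\le\mu_m+RB^4\le3M^2+B^6=4M^2\le N^2 .
\]
Altogether we have kept at most $9R^2AB$ indices, all of them in $\Gamma_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $r:=\lceil15/\gamma\rceil$, $R:=\lceil(4C_r\kappa)^{1/r}\rceil$ and $\mu:=\min(s,N^{1/3})$. The assumption $s\le N^{4/3}$ gives $s\le\mu^4$. Since $R^{15}$ is at most $\kappa^\gamma$ times a constant depending on $\gamma$, it suffices to prove
\begin{equation}\label{eq:goal}
K\gtrsim s\mu\,R^{-15}.
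\end{equation}

Let $B:=\lfloor\mu/(9R^2)\rfloor$. If $B<2R$, then $\mu<18R^3$ and $s\mu\le\mu^5\lesssim R^{15}$. The inputs $\pm Y_{0,0}$ show that $K\ge1$, so \eqref{eq:goal} holds in this case.

Now let $B\ge2R$ and put
\[
A:=\Big\lfloor\min\Big(\frac s{9R^2B},\frac{B^3}{2R}\Big)\Big\rfloor\ge1 .
\]
Lemma~\ref{lem:bumps} applies, and $9R^2AB\le s$. It provides $P=A\lfloor B^2/2\rfloor$ functions $f_1,\dots,f_P$ of norm one with disjoint supports and $\kappa\,\sigma_s(f_i;\Gamma_N)\le1/4$. Using $B\ge\mu/(18R^2)$ and $s\le\mu^4$, we find
\[
P\gtrsim\min\Big(\frac{sB}{R^2},\frac{B^5}R\Big)\gtrsim s\mu\,R^{-11}.
\]

Run the algorithm on the zero function. Its samples meet at most $K$ of the supports. So there is an index $i$ such that the support of $f_i$ is met with probability at most $K/P$. Whenever it is not met, the runs on $f_i$ and $-f_i$ with the same random choices see only zeros and return the same function $p$. This function cannot be within distance $1/2$ of both $f_i$ and $-f_i$. Hence the two success probabilities add up to at most $1+K/P$. By assumption they add up to at least $4/3$. Thus $K\ge P/3$, which proves \eqref{eq:goal}.
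\end{proof}

\begin{remark}
Some stability requirement is needed in Theorem~\ref{thm:lower}, since $2s$ generic samples determine an exactly $s$-sparse expansion. However, very little stability is enough. As $\gamma$ is arbitrary, any approximation factor $\kappa$ that is polynomial in $s$ still requires $s^{2-o(1)}$ samples when $N\ge s^3$.
\end{remark}

\end{document}
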